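# Learning Intervention Targets from the Discriminator Alone under Arbitrary Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unknown noise interventions in a structural causal model when every sample has passed through an unknown selection rule. The rule is shared by the environments and is otherwise arbitrary, so it can destroy true conditional independences and create false ones. What survives is the vector of log-likelihood ratios between environments, which we call the discriminator. For real-analytic models with unconfounded targets, we show that the discriminator determines the changing noises under explicit nondegeneracy conditions. The number of environments needed does not grow with the number of targets. Two suffice for additive noise, three for arbitrary invertible mechanisms with one-parameter exponential families, and four with neither restriction. None of these numbers can be lowered. The last case rests on Lie's theory of double translation surfaces. We then characterize all target sets that selection can make indistinguishable from the true one, and give a polynomial-time algorithm for their intersection and union. No faithfulness assumption or independence test is used.

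## 1 Introduction

Data from perturbed systems are often filtered before they are recorded. Cells that die after a treatment are not sequenced, and requests that time out in a cloud service may leave no trace. The filter can depend on many variables, including unmeasured ones, and it is rarely known.

Yang, Salehkaleybar and Kiyavash (2024) locate interventions in unfiltered data with a two-phase algorithm called LIT. Its recovery phase trains a classifier on environment labels and applies independent component analysis (ICA) to the learned features. For a target set $T$, this recovers the changing noises from $|T|+1$ environments. Its matching phase assigns these noises to variables by conditional independence (CI) tests.

Selection affects the parts of this algorithm differently. It can make the noises dependent, which invalidates the ICA step, and it can reverse the answers of the CI tests. Yet it changes the optimal classifier's log-odds between environments only by constants. This suggests a question that, to our knowledge, has not been asked: *does the classifier already know the targets?* Our contributions are as follows.

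- For the recovery phase, we prove that the log-likelihood ratios determine the changing noises from two, three or four environments, depending on the model class (Theorem 1). These counts are optimal (Proposition 2). The number of targets is unknown, and no form is imposed on the selection rule or on the mechanisms of non-targets.
- For the matching phase, we describe exactly which target sets remain possible (Theorem 2). In particular, the target set is identified whenever no target's equation can be solved for a non-target parent within the model class.

All results concern population distributions. Proofs are in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\partial_i=\partial/\partial x_i$. "Analytic" means real-analytic. We often use the fact that a nonzero analytic function on $\mathbb R^n$ vanishes only on a closed null set.

**Structural causal models.** We consider an acyclic structural causal model (SCM) with independent exogenous noises, observed variables $X=(X_1,\dots,X_n)$ and latent variables $L$. The vector $X$ has a Lebesgue density.

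**Soft interventions.** There are $D\ge2$ environments. As in Yang et al. (2024), they differ only in the laws of the noises $N_j$ for $j$ in an unknown set $T\subseteq[n]$. We assume that targets and their parents are observed. Each target satisfies $X_j=f_j(PA_j,N_j)$, where $f_j$ is analytic and $f_j(pa,\cdot)$ maps $\mathbb R$ onto $\mathbb R$ with positive derivative. Thus $N_j=h_j(X)$ for an analytic function $h_j$.

In environment $d$, the noise $N_j$ has a positive density $p_{j,d}$. Its *change curve*
$$\gamma_j(u)=\Big(\log\frac{p_{j,d}(u)}{p_{j,1}(u)}\Big)_{d=2}^{D}\in\mathbb R^{D-1}$$
is assumed to be analytic and nonconstant.

**Selection.** A unit is recorded with probability $s(X,L)$. The measurable function $s$ is the same in all environments and has positive mean. It may vanish on large sets. We observe $P_1,\dots,P_D$, the laws of $X$ among recorded units.

## 3 Methodology

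### 3.1 Problem definition

The *discriminator* is $\ell=(\log dP_d/dP_1)_{d=2}^D$. Up to constants, it is the vector of optimal log-odds for predicting the environment.

**Definition 1.** A *representation* of $\ell$ is an identity on $\mathbb R^n$,
$$\ell(x)=c+\sum_{j\in T}\gamma_j(h_j(x)),\tag{1}$$
with the following properties.

- Each $\gamma_j$ is analytic and nonconstant.
- Each $h_j$ is analytic, has $\partial_jh_j>0$, and maps every line parallel to the $x_j$-axis onto $\mathbb R$.
- The set $T$ is ordered so that $h_j$ does not depend on $x_k$ for any later $k\in T$.

**Proposition 1.** *The discriminator has a unique analytic version on $\mathbb R^n$, and the true model gives a representation of it. Conversely, every representation of this function comes from an SCM which has the same laws $P_1,\dots,P_D$ as the true SCM, for a suitable pair of selection rules.*

Identification under arbitrary selection is therefore exactly the uniqueness problem for (1). We study it in three classes of representations.

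- **Additive:** $h_j=x_j-g_j(x_{-j})$, with arbitrary change curves.
- **Order one:** arbitrary $h_j$, and $\gamma_j=\lambda_jq_j+\text{const}$ for a vector $\lambda_j$ and a scalar function $q_j$. This is the exponential family of Yang et al. (2024).
- **Unrestricted:** arbitrary $h_j$ and $\gamma_j$.

A set is *compatible* if it is the target set of some representation of $\ell$ in the chosen class.

### 3.2 Recovery phase

Call a curve $\gamma$ *quartic* if its tangent directions lie on a plane projective curve of degree at most four. Explicitly, either the vectors $\gamma'(u)$ span at most two dimensions, or they span three dimensions and are zeros of a nonzero homogeneous quartic on that span.

**Assumption 1.** The true representation satisfies one of the following.

**(a)** It is additive, and each $\gamma_j$ has a coordinate $r$ such that either

- (i) $r''$ is not of the form $Ce^{au}$ or $C\operatorname{sech}^2(au+b)$ with $C,a,b\in\mathbb R$; or
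- (ii) $r''$ is a nonzero constant, and $\partial_i^2g_j\not\equiv0$ for every variable $x_i$ on which $g_j$ depends.

**(b)** It is of order one, each $q_j$ has a critical point, and the vectors $\lambda_j$ are pairwise non-parallel.

**(c)** It is unrestricted, and no $\gamma_j$ is quartic.

Condition (a) needs only $D=2$. Part (i) covers, for example, every change of location or scale of a Student noise, with linear or nonlinear mechanisms. Part (ii) covers Gaussian variance changes with nonlinear mechanisms.

Condition (b) holds almost surely for $D=3$ if the natural parameters are drawn from a density and each $q_j$ is a function of $|u|$, as in Yang et al. (2024).

For $D=4$, condition (c) says that the 15 monomials of degree four in the coordinates of $\gamma_j'$ are linearly independent. It fails only when their Wronskian vanishes identically. It holds for $\gamma_j'=(1,u,u^5)$, and hence for generic polynomial curves of any degree at least six. For $D\ge5$, it suffices that four coordinates of $\gamma_j'$ be linearly independent.

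**Theorem 1.** *Under Assumption 1, let $(\tilde T,\tilde h,\tilde\gamma)$ be any representation of $\ell$ in the corresponding class. Then there are a bijection $\sigma:T\to\tilde T$ and analytic diffeomorphisms $\theta_j$ of $\mathbb R$ such that*
$$\tilde h_{\sigma(j)}=\theta_j\circ h_j\qquad(j\in T).$$
*In the additive class, the $\theta_j$ are affine.*

The second representation need not satisfy Assumption 1. Hence any exact fit of the form (1) within the class recovers the noises and their number.

The proof removes the last target $i$ of the second representation. As $x_i$ varies, $\ell$ traces a translate of one fixed curve, whatever the other variables are. We show that this is impossible if $x_i$ enters two true noises. In case (c), it would give a surface that is a sum of two curves in two different ways, and this forces a change curve to be quartic.

**Proposition 2.** *The conclusion of Theorem 1 can fail in each of the following situations.*

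1. *The additive class with $D=2$, when $r''$ is zero, a nonzero constant, an exponential or a squared hyperbolic secant.*
2. *The order-one class with $D=2$, even for Gaussian variance changes.*
3. *The unrestricted class with $D=3$. Take any analytic $a_1,a_2,a_3$ with $|a_k'|\le1/2$. For the change curves $(u,a_1(u))$, $(u,a_2(u))$, $(a_3(u),u)$, there are mechanisms for which even $|T|$ is not identified.*

The functions in part 3 are arbitrary subject to a slope bound. The failure with three environments is therefore not confined to special noise families.

### 3.3 Matching phase

Let $F_j=\{i:\partial_ih_j\not\equiv0\}$. Define the *eligible set* $E_j\subseteq F_j$ as the variables for which the equation of this noise can be solved within the class.

- In the additive class, $i\in E_j$ if $\partial_ih_j$ is a nonzero constant.
- In the other two classes, $i\in E_j$ if $\partial_ih_j$ never vanishes and $h_j$ maps every line parallel to the $x_i$-axis onto $\mathbb R$.

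By Theorem 1, every representation in the class gives the same unlabeled collection of pairs $(F_j,E_j)$.

**Definition 2.** An assignment $\sigma$ of variables to noises is *admissible* if the noises can be ordered as $j_1,\dots,j_m$ so that
$$\sigma(j_k)\in E_{j_k}\setminus(F_{j_1}\cup\dots\cup F_{j_{k-1}})\qquad\text{for all }k.$$

**Algorithm 1.** The subroutine PEEL repeatedly deletes a noise $j$ for which some element of $E_j$ lies in no other remaining set $F_k$. It succeeds if all noises are deleted. For each $i\in[n]$, do the following, starting each run from the original sets.

1. Remove $i$ from all eligible sets and run PEEL. If it fails, put $i$ in $K_{\rm in}$.
2. For each $j$ with $i\in E_j$, replace $E_j$ by $\{i\}$ and run PEEL. If some run succeeds, put $i$ in $K_{\rm out}$.

**Theorem 2.** *Under Assumption 1, the compatible sets are exactly the images of admissible assignments. Algorithm 1 returns their intersection $K_{\rm in}$ and their union $K_{\rm out}$, using at most $n(|T|+1)$ calls to PEEL. If $E_j\subseteq T$ for every $j$, then $K_{\rm in}=K_{\rm out}=T$.*

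Thus $K_{\rm in}\subseteq T\subseteq K_{\rm out}$. By Proposition 1, no method can guarantee tighter bounds for all selection rules.

**Example 1.** Let $X_1$ be Gaussian and $X_2=X_1^2+N_2$, where the Gaussian noise $N_2$ changes variance. Choose a selection rule that keeps only $X_1>0$ and makes $(X_2,N_2)$ uniform on $[2,3]\times[0,1]$ in the first environment. By (1), $X_2$ is uniform and independent of $N_2$ in every environment, while $X_1=\sqrt{X_2-N_2}$ depends on $N_2$. Even when given the exact noise, LIT returns $X_1$. Algorithm 1 returns $X_2$.

**Example 2.** Let $h_2=x_2-x_1$ and $h_3=x_3-x_1-x_2$ in the additive class, with Student noises. The compatible sets are $\{1,3\}$ and $\{2,3\}$, so only $X_3$ is certified as a target. If instead $h_2=x_2-x_1^2$, then $T=\{2,3\}$ is identified, although $h_3$ is still linear in a non-target.

## 4 Comparison with previous work

The intervention model and the division into recovery and matching are due to Yang et al. (2024). For analytic models in their exponential family, Theorem 1 lowers $|T|+1$ environments to three and allows selection. Their matching phase also treats confounded and latent targets, which we do not. They show, however, that their recovery assumption excludes such targets in linear non-Gaussian models.

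Jaber et al. (2020) and Mooij et al. (2020) find targets through CI and invariance relations. Varici et al. (2021) use differences of precision matrices on subsets of variables. Chen et al. (2023) use scores of nonlinear additive noise models. Arbitrary selection can alter all of these quantities.

Under selection, Zhang et al. (2016) study causal direction when the rule depends on the effect. Qiu et al. (2026) treat additive noise models under hard selection. Dai et al. (2025) and Hou et al. (2026) combine selection with interventions in graphical frameworks. Here the rule may depend on all variables at once, in which case graphical separation can be uninformative.

The cancellation of selection in odds ratios is classical; see Bareinboim and Pearl (2012). The nonlinear ICA argument of Hyvärinen et al. (2019) also uses differences of log-densities, but it needs $2n+1$ environments for $n$ sources. Montagna and Locatello (2026) identify acyclic nonlinear SCMs from two auxiliary environments without selection. The count in case (b) agrees with theirs. Proposition 2 shows that it does not carry over to unrestricted noise changes under selection.

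Our proofs borrow three ideas. Removing sinks by differentiating log-densities follows Rolland et al. (2022). Lemma 1 solves the bivariate equation of Hoyer et al. (2009), whose exceptional families appear in Zhang and Hyvärinen (2009). Case (T) of Lemma 2 is the theorem of Lie (1882), together with the classical rank bound for planar 4-webs (Pereira and Pirio, 2015). We give a proof that also covers the ruled case, ending with the power-sum argument of Wood (1984).

## 5 Conclusions

Under Assumption 1, an environment classifier determines the changing noises from a constant number of environments, whatever the selection rule. The only remaining ambiguity is the choice of variable for which each noise equation is solved, and Algorithm 1 resolves it as far as possible.

We have given no finite-sample guarantees or experiments. When selection removes a region, our conclusions use analytic continuation, so stability is a real concern. Confounded targets remain open, as do general quartic change curves with non-additive mechanisms. The latter include Gaussian noises whose means and variances both vary freely.

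## Appendix A: Two functional equations

### A.1 The additive equation

**Lemma 1.** *Let $R,\Phi,f,g$ be analytic on $\mathbb R$, with*
$$R(y-f(x))\,f'(x)=\Phi(x-g(y))\,g'(y)\not\equiv0.$$
*If $R$ is constant, then $f$ is affine. If $f'(x)g'(y)\not\equiv1$, then $R(u)=Ce^{au}$ or $R(u)=C\operatorname{sech}^2(au+b)$.*

*Proof.* Work on a small open set where all factors are nonzero. Put $\rho=R'/R$ and $\psi=\Phi'/\Phi$. Logarithmic differentiation in $x$ and in $y$ gives
$$-f'\rho+f''/f'=\psi,\qquad \rho=-g'\psi+g''/g'.$$
Use $t=f(x)$ as a coordinate, and set $P(t)=f'(x)$ and $Q(y)=1/g'(y)$. Then $P'=f''/f'$, and eliminating $\psi$ yields
$$\rho(y-t)\,\big(Q(y)-P(t)\big)+Q'(y)+P'(t)=0.\tag{2}$$

Suppose $R$ is constant. The original equation shows that $g'$ never vanishes, so $Q$ is analytic and nonzero on all of $\mathbb R$. By (2), $Q'$ is constant. Hence $Q'=0$, so $P'=0$ and $f$ is affine.

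Now suppose $f'g'\not\equiv1$, and shrink the open set so that $Q\ne P$. With $B=|R|^{-1/2}$, equation (2) says that $\partial_y-\partial_t$ annihilates $(Q-P)/B(y-t)$. Therefore
$$Q(y)-P(t)=A(y+t)B(y-t),\qquad A\neq0.$$
Applying $\partial_y\partial_t$ gives $A''B=AB''$, so $B''=kB$ for a constant $k$. Extend $B$ to $\mathbb R$ as a solution of this equation. By analyticity, $RB^2=\pm1$ everywhere, so $B$ has no real zero. The only such solutions are constants, exponentials and multiples of shifted hyperbolic cosines. ∎

### A.2 Sums of two curves

**Lemma 2.** *Let $\gamma,\alpha:\mathbb R\to\mathbb R^p$ be analytic, with $\alpha$ not contained in a line. Let $u(x,y)$ be analytic on $\mathbb R^2$, with $u_y>0$ and $u_x\not\equiv0$. Put $S=\gamma(u)+\alpha(x)$. Then $\gamma$ is quartic in each of the following cases.*

- **(R)** *$S_x\wedge S_{xx}\equiv0$, so that the curves $y=\text{const}$ are straight.*
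- **(T)** *$S=\tilde\gamma(v(x,y))+\beta(y)$ for analytic $\tilde\gamma,\beta,v$ with $v_x>0$.*

*Proof.* Planar curves are quartic, so assume that $\gamma$ is not planar.

**Step 1: coordinates.** At a generic point, $du,dx,dy$ are pairwise independent. In case (T), $dv$ is independent of each of them, for the following reasons.

- We have $dv\wedge dy\neq0$ by hypothesis.
- If $v_y\equiv0$, then $\gamma'(u)u_y=\beta'(y)$. Varying $u$ at fixed $y$ shows that $\gamma$ is straight.
- If $du\wedge dv\equiv0$, then locally $\gamma(u)-\tilde\gamma(v)=\delta(u)$ and $\delta'(u)u_x=-\alpha'(x)$. Varying $x$ at fixed $u$ shows that $\alpha$ is straight.

Choose linear coordinates on $\mathbb R^p$ so that the projections $\bar\gamma,\bar\alpha$ to the first three coordinates remain non-planar and non-straight, respectively. In the coordinates $(u,x)$, the second fundamental form of the projected surface is diagonal. Its entries are proportional to
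$$\det(\bar\gamma'',\bar\gamma',\bar\alpha')\quad\text{and}\quad\det(\bar\alpha'',\bar\gamma',\bar\alpha').$$
If the first vanished identically, then $\bar\gamma'\times\bar\gamma''$ would have a fixed direction and $\bar\gamma$ would be planar. The second does not vanish identically because the vectors $\bar\gamma'$ span $\mathbb R^3$.

Work near a generic point, and make a generic linear change of the first three coordinates. The components of $S$ then satisfy $S^m=G_m(S^1,S^2)$ for $m\ge3$, and $\nabla^2G_3$ is nonsingular. So $(a,b)=\nabla G_3$ is a local coordinate system.

Consider four tangent directions, the $k$-th depending only on a parameter $t_k$. The first two are $\gamma'(u)$ and $\alpha'(x)$, with $t_1=u$ and $t_2=x$. In case (T), the other two are $\tilde\gamma'(v)$ and $\beta'(y)$, with $t_3=v$ and $t_4=y$. They are nonzero because $S$ is an immersion. In case (R), both are the direction of $S_x$, with $t_3=t_4=y$.

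Normalize the first three components of these directions to $(\xi_k,1,\eta_k)$. Tangency gives $\eta_k=a\xi_k+b$, and hence
$$(\eta_k'-a\xi_k')\,dt_k=\xi_k\,da+db.\tag{3}$$
Thus $\xi_1\ne\xi_2$ and $\xi_3,\xi_4\notin\{\xi_1,\xi_2\}$. Moreover, $V_k=\partial_a-\xi_k\partial_b$ annihilates every function of $t_k$. In particular,
$$\partial_a\xi_k=\xi_k\,\partial_b\xi_k.\tag{4}$$

**Step 2: the surface lies in three dimensions.** Put $w_k=(\xi_k,1)^\top$. For every $m\ge3$,
$$w_1^\top\nabla^2G_m\,w_2=0,\qquad w_3^\top\nabla^2G_m\,w_4=0.\tag{5}$$
The first identity follows from the chain rule, since the mixed derivative of $S$ in the coordinates $(u,x)$ is zero. In case (T), the second follows in the same way from the coordinates $(v,y)$. In case (R), it holds because $G_m$ is affine along the projected straight lines.

The two conditions in (5) are independent, so they determine a symmetric $2\times2$ matrix up to scale. Hence $\nabla^2G_m=\kappa_m\nabla^2G_3$, that is, $d(\nabla G_m)=\kappa_m(da,db)$. Exterior differentiation gives $d\kappa_m\wedge da=d\kappa_m\wedge db=0$. Therefore $\kappa_m$ is constant and $G_m-\kappa_mG_3$ is affine. By analyticity, the vectors $\gamma'$ lie in a three-dimensional space parametrized by the first three coordinates.

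**Step 3: the quartic.** By (3), the differentials of the second components of $\gamma(u)$ and $\alpha(x)$ have the form $\mu_k(\xi_k\,da+db)$, for $k=1,2$, with $\mu_k\neq0$. These forms are closed, so $V_k\mu_k=\mu_k\partial_b\xi_k$.

The Jacobian of $(S^1,S^2)$ with respect to $(a,b)$ is
$$(\nabla^2G_3)^{-1}=\mu_1w_1w_1^\top+\mu_2w_2w_2^\top.$$
Taking the adjugate and using (5) gives $\sum_{k=1}^2\mu_k(\xi_k-\xi_3)(\xi_k-\xi_4)=0$. So the nonzero function
$$\Pi=\mu_k\prod_{l\ne k}(\xi_k-\xi_l)$$
is the same for $k=1$ and $k=2$.

Let $\pi_r=\sum_{l=1}^4\xi_l^r$. By (4), $V_k\log|\xi_k-\xi_l|=\partial_b\xi_l$ for $k=1,2$ and $l\neq k$. Consequently
$$V_1\log|\Pi|=V_2\log|\Pi|=\partial_b\pi_1.$$
Subtracting gives $\partial_b\log|\Pi|=0$. Then $\partial_a\log|\Pi|=\partial_b\pi_1$, and so $\partial_b^2\pi_1=0$.

Equation (4) also gives $r\,\partial_b\pi_{r+1}=(r+1)\,\partial_a\pi_r$. By induction, $\pi_r$ is a polynomial in $b$ of degree at most $r$. Fix $a=a_0$. By Newton's identities,
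$$W(\xi,b)=\prod_{l=1}^4\big(\xi-\xi_l(a_0,b)\big)$$
is a polynomial of total degree four. Along $a=a_0$ we have $W(\xi_1,\eta_1-a_0\xi_1)=0$, and by (3) the parameter $u$ ranges over an interval. Homogenizing gives a nonzero quartic that vanishes at $\gamma'(u)$ on this interval, and hence for all $u$. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 1

The joint law of all noises in environment $d$ has density $\exp\sum_j\gamma_{j,d}(N_j)$ with respect to that in environment 1. This density is a function of $X$. Hence, for each Borel set $A$,
$$\mathbb E_d[s\,1_{X\in A}]=\mathbb E_1\big[s\,1_{X\in A}\,e^{\sum_j\gamma_{j,d}(h_j(X))}\big].$$
Normalizing gives (1) almost surely under $P_1$. The analytic version is unique because $P_1$ has a Lebesgue density.

Given another representation, make its non-targets independent Gaussian roots. Define its targets in order by solving $\tilde h_j(X)=\tilde N_j$. Give $\tilde N_j$ a baseline density proportional to $e^{-u^2}/(1+\sum_de^{\tilde\gamma_{j,d}(u)})$, and tilt this density by $e^{\tilde\gamma_{j,d}}$ in environment $d$.

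Let $p$ and $\tilde p>0$ be the unselected baseline densities of $X$ in the two models. Take $s=\min(1,\tilde p/p)$ and $\tilde s=\min(1,p/\tilde p)$. Both selected baseline densities are proportional to $\min(p,\tilde p)$. By (1), the other environments agree too. ∎

### B.2 Proof of Theorem 1

We use induction on $|\tilde T|$. A nonempty representation is nonconstant, as differentiation in its last target shows. This settles the case $\tilde T=\emptyset$.

Otherwise, let $i$ be the last element of $\tilde T$. Put $M=\tilde h_i$, $\tilde\gamma=\tilde\gamma_i$ and $J=\{j\in T:i\in F_j\}$. Differentiating the two representations in $x_i$ gives
$$\sum_{k\in J}\gamma_k'(h_k)\,\partial_ih_k=\tilde\gamma'(M)\,\partial_iM.\tag{6}$$
The right side is not identically zero, so $J\neq\emptyset$. From now on, "last" refers to the order on $T$. If $k$ is last in a set $J'\subseteq J$, then no other $h_l$ with $l\in J'$ depends on $x_k$. In particular, $k=i$ forces $J'=\{i\}$.

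**Claim.** *$J=\{j\}$ for some $j$, and $dh_j\wedge dM\equiv0$.*

Assume the claim. The level sets of $h_j$ and of $M$ are connected graphs over coordinate hyperplanes. So each function is constant on the level sets of the other, and $M=\theta_j(h_j)$ for an analytic diffeomorphism $\theta_j$. By (6), $\gamma_j(h_j)-\tilde\gamma(M)$ is a function of $M$ with zero derivative in $x_i$, so it is constant. Remove these two terms. The remaining sums are representations of one function, in the same class, and the true one still satisfies Assumption 1. Induction finishes the proof. It remains to prove the claim in each case.

**Case (a).** Write $M=x_i-\tilde g(x_{-i})$, and let $j$ be last in $J$. Let $r$ be the coordinate of $\gamma_j$ given by Assumption 1, and let $\tilde r$ be the same coordinate of $\tilde\gamma$.

If $j=i$, then $J=\{i\}$ and $r'(h_i)=\tilde r'(M)$. Differentiating in $x_i$ gives $r''(h_i)=\tilde r''(M)\not\equiv0$. Taking the full differential then gives $dh_i=dM$, as required.

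If $j\ne i$, differentiate (6) in $x_j$. With $R=r''$, this gives
$$R(h_j)\,\partial_ig_j=\tilde r''(M)\,\partial_j\tilde g\not\equiv0.\tag{7}$$
Let $z$ denote the variables other than $x_i,x_j$, and apply Lemma 1 at generic $z$. It rules out alternative (ii). Under alternative (i), it forces $\partial_ig_j\,\partial_j\tilde g\equiv1$.

The first factor does not depend on $x_j$, and the second does not depend on $x_i$. Therefore $\partial_ig_j=a(z)\ne0$ and $h_j=e(z)-a(z)M$ for analytic functions $a,e$. Equation (7) becomes
$$a(z)^2R\big(e(z)-a(z)t\big)=\tilde r''(t)\qquad(t\in\mathbb R).$$
Differentiate in any coordinate of $z$, denote this derivative by a dot, and put $u=e-at$. Then
$$2\dot aR(u)+(\dot a u+a\dot e-\dot a e)R'(u)=0.$$
If $\dot a\ne0$ somewhere, then $(u-u_0)^2R(u)$ is constant for some $u_0$. This forces $R\equiv0$, which (i) excludes. So $\dot a=0$. Since $R$ is nonconstant, $\dot e=0$ as well. Thus $M$ is an affine function of $h_j$.

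Now (6) expresses $\sum_{k\in J\setminus\{j\}}\gamma_k'(h_k)\partial_ih_k$ as a function of $M$. This sum does not depend on $x_j$, while $M$ is a nonconstant affine function of $x_j$. So the sum is constant. If $J\setminus\{j\}$ had a last element $k$, differentiation in $x_k$ would give $\gamma_k''(h_k)\partial_ih_k\equiv0$. This is impossible because $\gamma_k$ is not affine. Hence $J=\{j\}$. In both subcases, $\theta_j$ is affine.

**Case (b).** Write $\tilde\gamma=\tilde\lambda\tilde q+\text{const}$, and let $u_k$ be a critical point of $q_k$. Let $J'$ contain those $k\in J$ for which $\lambda_k$ is not parallel to $\tilde\lambda$. Suppose $J'\neq\emptyset$. Choose a linear functional $\omega$ that vanishes at $\tilde\lambda$ and at no $\lambda_k$ with $k\in J'$. By (6),
$$\sum_{k\in J'}\omega(\lambda_k)\,q_k'(h_k)\,\partial_ih_k=0.$$
For the last $k\in J'$, the term $q_k'(h_k)\partial_ih_k$ is therefore independent of $x_k$. It vanishes where $h_k=u_k$, and this happens on every line parallel to the $x_k$-axis. So it vanishes identically, a contradiction.

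Hence $J'=\emptyset$. Since the $\lambda_k$ are pairwise non-parallel, $J=\{j\}$. Equation (6) now gives
$$c\,q_j(h_j)-\tilde q(M)=b(x_{-i}),\qquad c\ne0.$$
On the connected hypersurface $H=\{h_j=u_j\}$, equation (6) also gives $\tilde q'(M)=0$. The zeros of $\tilde q'$ are isolated, so $M$ equals a constant $m_0$ on $H$. Thus $H$ is open and closed in the connected hypersurface $\{M=m_0\}$, and the two coincide. It follows that $H$ meets every line parallel to the $x_i$-axis. Since $b$ is constant on $H$, it is constant everywhere. Therefore $c\,q_j'(h_j)\,dh_j=\tilde q'(M)\,dM$, which proves the claim.

**Case (c).** For nonempty $J'\subseteq J$, put $S_{J'}=\sum_{k\in J'}\gamma_k(h_k)$. We first show by induction on $|J'|$ that
$$\partial_iS_{J'}\wedge\partial_i^2S_{J'}\not\equiv0.\tag{8}$$
For $J'=\{k\}$, the left side is $(\partial_ih_k)^3\,\gamma_k'\wedge\gamma_k''$, and $\gamma_k$ is not straight.

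For larger $J'$, let $k$ be last, so that $k\ne i$. Put $x=x_i$ and $y=x_k$, and fix the other variables at generic values. Then $S_{J'}=\gamma_k(u(x,y))+\alpha(x)$, with $u_y>0$ and $u_x\not\equiv0$. By induction, $\alpha$ is not contained in a line. If (8) failed, case (R) of Lemma 2 would make $\gamma_k$ quartic. This proves (8).

Suppose $|J|\ge2$, and take the same slice for $J'=J$. By (8), $\alpha$ is again not contained in a line. By (6), $S_J=\tilde\gamma(M)+\beta(y)$. Case (T) of Lemma 2 gives a contradiction. Hence $J=\{j\}$.

Finally, some ratio of two coordinates of $\gamma_j'$ is nonconstant. By (6), this ratio evaluated at $h_j$ is a function of $M$ on a nonempty open set. Thus $dh_j\wedge dM$ vanishes on an open set, and hence everywhere. ∎

### B.3 Proof of Proposition 2

By the construction in B.1, it suffices to exhibit two representations with different noises.

For parts 1 and 2, the Gaussian case is
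$$(x_2-x_1)^2+(x_3-x_1-x_2)^2=2(x_1-x_3/2)^2+2(x_2-x_3/2)^2,$$
with target sets $\{2,3\}$ and $\{1,2\}$. The other cases of part 1 are as follows.

- For $r(u)=u$, the term $r(x_2-x_1^2)$ is also a sum of two terms with noises $x_1$ and $x_2$.
- For $r(u)=e^u$, we have $r(x_2+\log(1+e^{x_1}))=r(x_2)+r(x_1+x_2)$.
- For $r(u)=\log(1+e^u)$, both $r(x_1)+r(x_2-r(x_1))$ and $r(x_2)+r(x_1-r(x_2))$ equal $\log(1+e^{x_1}+e^{x_2})$.

For part 3, take $h_1=x_1$, $h_2=x_2$ and $h_3=x_3-a_1(x_1)-a_2(x_2)$. Up to a constant,
$$\ell=(M,x_3),\qquad M=x_1+x_2+a_3(h_3).$$
Since $\partial_1M\ge3/4$, the functions $\tilde h_3=x_3$ and $\tilde h_1=M$ give a second representation, with change curves $(0,u)$ and $(u,0)$. It has two targets instead of three. ∎

### B.4 Proof of Theorem 2

Let a representation in the class be given. By Theorem 1, its noise at $\sigma(j)$ is $\theta_j(h_j)$, which has the same sets $F_j$ and $E_j$. Definition 1 then says that $\sigma$ is admissible.

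Conversely, let $\sigma$ be admissible. Set $\tilde h_{\sigma(j)}=c_jh_j$, where the constant $c_j$ makes the derivative in $x_{\sigma(j)}$ positive, and equal to one in the additive class. Set $\tilde\gamma_{\sigma(j)}(u)=\gamma_j(u/c_j)$. The ordering in Definition 2 shows that $\sigma$ is injective and that this is a representation in the same class.

Next, for any choice of eligible sets, PEEL succeeds if and only if an admissible assignment exists. If it succeeds, the reversed deletion order gives such an assignment. If an admissible assignment exists, its restriction to any nonempty subset of noises is admissible. The last noise of that subset can be deleted, so PEEL never stops early.

Step 1 of Algorithm 1 therefore tests whether some compatible set omits $i$, and step 2 tests whether some compatible set contains $i$. Finally, if every $E_j\subseteq T$, then every compatible set is a subset of $T$ of size $|T|$, and so equals $T$. ∎
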